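# Exact Truth Serums by Output Agreement for Finitely Many Evaluation Tasks

Claude

*Autonomous unpublished manuscript*

Kamble et al. showed that suitably scaled rewards for agreement elicit truthful answers from a homogeneous population in the limit of infinitely many tasks. We remove the limit without adding any assumption on the generating model. For questions with $K$ answers, we give an output agreement mechanism that is strictly truthful for every nondegenerate model and needs at most $K^2/2$ tasks, each answered by two agents. We prove that every such mechanism needs more than $K^2/4$ tasks. For heterogeneous populations, we extend their regularity condition from binary questions to rating scales of any length. Under this condition, $K$ tasks are necessary and sufficient for output agreement.

## 1. INTRODUCTION

Review sites, labeling platforms and peer-graded courses collect judgments that nobody can verify. A simple way to pay for such judgments is *output agreement* [Von Ahn and Dabbish 2004]: two agents answer the same question and are rewarded when their answers coincide. A flat reward pushes agents toward popular answers, so the reward has to depend on the answer.

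[Kamble et al. 2015] found a scaling that works for any homogeneous population. Their *square root rule* pays for agreement on an answer in inverse proportion to the square root of the probability of that agreement. This probability is estimated from the reports, and their Theorem 4.1 gives truthfulness as the number of tasks tends to infinity. Their Theorem 5.1 gives a similar limit statement for heterogeneous agents and binary questions. They leave two questions open: finitely many tasks, and heterogeneous agents with more than two answers.

The first question is not settled by error estimates. When two answers carry almost the same information, the incentive to tell them apart is arbitrarily small, and any fixed bias in the rewards can reverse it. Accordingly, the later finite-task guarantee of [Kamble et al. 2018] needs a number of tasks that depends on a lower bound on a gap in the unknown model.

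In this paper we address both questions. Suppose that there are $K$ answers, two agents per task and one task per agent. For homogeneous populations, we construct an output agreement mechanism with at most $K^2/2$ tasks that is strictly truthful under exactly the nondegeneracy condition of [Kamble et al. 2015]. It replaces the square root by a polynomial that counts graphs. We prove that more than $K^2/4$ tasks are necessary, so the count is optimal within a factor of two. For three answers the optimum is exactly four tasks. We also show that the square root rule is a limit of mechanisms that are exactly truthful.

For heterogeneous populations, we give a regularity condition for ordered answers that includes the known one when $K=2$. We show that $K$ tasks suffice for a strictly truthful output agreement mechanism and that fewer do not. With two object types, no mechanism of any kind can serve the regular agents together with an agent who strictly violates the condition.

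Section 2 sets up the model and Section 3 compares our results with earlier work. Sections 4 and 5 treat homogeneous and heterogeneous populations respectively. Section 6 discusses limitations.

## 2. MODEL

We use the model of [Kamble et al. 2015]. There are $N$ objects. Their hidden types are drawn independently from a distribution $P_X$ on a finite set $\mathcal H$. Types of probability zero are discarded, so $P_X$ has full support. Object $i$ is evaluated by a fixed set $\mathcal M^i$ of at least two agents, and agent $j$ evaluates a set $\mathcal W_j$ of at most $Q$ objects.

Evaluations lie in $\mathcal S=\{s_1,\dots,s_K\}$, with $K\ge2$. On an object of type $h$, agent $j$ forms evaluation $s$ with probability $p_j(s|h)$. The matrix $p_j$ is her *filter*. Given the types and filters, all evaluations are independent. The population is *homogeneous* if all agents have the same filter $p$. The designer knows neither $P_X$ nor the filters, and asks only for evaluations.

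*Definition* 2.1. A mechanism is *detail-free Bayes-Nash incentive compatible*, or *truthful* for short, on a class of models if the following holds for every model in the class. When the other agents are truthful, each agent maximizes her expected payment by reporting her true evaluations, conditional on her filter and on any vector of her evaluations that has positive probability. The mechanism is *strictly truthful* if this maximizer is unique.

*Definition* 2.2. An *output agreement mechanism* assigns to each agent $j$ and object $i\in\mathcal W_j$ a peer in $\mathcal M^i\setminus\{j\}$ and rewards $r(s_1),\dots,r(s_K)\ge0$. The rewards are functions of the reports on objects outside $\mathcal W_j$. For object $i$, agent $j$ receives $r(s_k)$ if she and her peer both report $s_k$, and nothing if they disagree. Her payment is the sum over her objects.

Randomization that is independent of the reports can be averaged out, so we ignore it. When $Q=1$ and each object has two evaluators, Definition 2.2 covers every nonnegative payment rule that pays nothing for disagreement.

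For functions $u,v$ on $\mathcal H$, we write $\langle u,v\rangle=\sum_h P_X(h)u(h)v(h)$.

## 3. RELATED WORK

The peer prediction method [Miller et al. 2005] requires the designer to know the model, and the Bayesian truth serum [Prelec 2004] asks agents for predictions as well as answers. Both requirements can be avoided when there are several similar tasks.

The closest work is [Kamble et al. 2015] and its revision [Kamble et al. 2018]. Theorem 2 of the revision proves strict truthfulness once $N$ exceeds a threshold that depends on a lower bound on the gap in a Cauchy–Schwarz inequality. The peer truth serum [Jurca and Faltings 2011; Radanovic et al. 2016] scales agreement by inverse frequency and needs an additional "self-predicting" condition on beliefs.

Exact truthfulness with finitely many tasks is known for other kinds of payment. [Radanovic and Faltings 2015] obtain it for homogeneous populations using a quadratic scoring rule, whose payment also varies when the two agents disagree. For binary questions, two tasks suffice by the idea of [Dasgupta and Ghosh 2013], and we claim no novelty for $K=2$. Our contribution in the homogeneous case is that agreement rewards alone suffice for every $K$, and that the number of tasks they need is quadratic.

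Another line of work seeks guarantees beyond equilibrium by giving each agent several tasks [Shnayder et al. 2016; Schoenebeck and Yu 2020]. In their detail-free forms these guarantees are approximate. The determinant mechanism of [Kong 2020] is exact with $2K$ tasks per agent, but its expected payment vanishes when the joint distribution of two evaluations is singular. This always happens when $|\mathcal H|<K$. [Chen et al. 2026] use agreement to elicit rankings of several items from heterogeneous agents, whereas our agents may each rate a single object.

We borrow several ideas. Treating finite-sample expected payments as polynomials, and bounding their degree, follows [Aznag et al. 2026] and [Kong 2026], whose bounds concern dominant truthfulness. Our polynomial is the high-temperature expansion of a two-point function of the Ising model, and the inequality it satisfies is a simple case of the correlation inequalities of [Griffiths 1967]. Lemma 4.2 is a special case of a theorem of [Solomon and Terao 1998]. Section 5 uses the single-crossing argument for monotone likelihood ratios [Karlin and Rubin 1956] and the geometric view of best responses in [Frongillo and Witkowski 2017; Zheng et al. 2021]. All proofs below are self-contained.

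## 4. HOMOGENEOUS POPULATION

Let
$$G_{kl}=\langle p(s_k|\cdot),\,p(s_l|\cdot)\rangle$$
be the probability that two given evaluators of an object observe $s_k$ and $s_l$. By Cauchy–Schwarz, $G_{kl}^2\le G_{kk}G_{ll}$. Call the model *nondegenerate* if there are no $k\ne l$ and $C\in\mathbb R$ with $p(s_k|\cdot)=Cp(s_l|\cdot)$. This is the strictness condition in Theorem 4.1 of [Kamble et al. 2015]. It gives $G_{kk}>0$ and $G_{kl}^2<G_{kk}G_{ll}$ for all $k\neq l$.

Fix an agent and one of her objects in an output agreement mechanism, and let $R_k=E[r(s_k)]$ when the others are truthful. The rewards are independent of all evaluations of her objects. If she observes $s_k$ and reports $s_l$, she therefore expects $G_{kl}R_l/\sum_bG_{kb}$ for this object, whatever she observes or reports elsewhere. Hence truthfulness is equivalent to
$$G_{kk}R_k\ \ge\ G_{kl}R_l\qquad\text{for all }k\ne l, \tag{1}$$
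for each agent and object. On nondegenerate models, strict truthfulness is equivalent to strict inequality in (1).

The square root rule solves (1) with $R_k=G_{kk}^{-1/2}$. Its empirical version uses the frequency of agreement on $s_k$ among the other objects, and pays zero when this frequency is zero. That version fails (1) for some model at every fixed $N$. Indeed, if $s_1$ has probability close enough to one, then reporting $s_1$ earns almost $1$ and any other report earns almost $0$, provided evaluations are nearly independent. Such models can be nondegenerate.

To obtain an exact solution, we record pairs of reports as edges of a graph. Consider graphs on the vertices $1,\dots,K$ with any number of loops and at most one edge between two distinct vertices. A loop adds two to the degree of its vertex. Let $\mathcal G(d)$ be the set of such graphs with degree sequence $d$.

For $t=1,\dots,K$, let $d^t$ be the vector whose $t$-th entry is the odd member of $\{K-1,K\}$ and whose other entries all equal the even member. Its entries sum to $2n+1$, where
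$$n=\begin{cases}K(K-1)/2,&K\text{ odd},\\ K^2/2-1,&K\text{ even}.\end{cases}$$
In both cases $n+1\le K^2/2$. Let $e_k$ denote the $k$-th unit vector.

**Mechanism 1 (Homogeneous population):**

- For each agent $j$, fix $n$ objects outside $\mathcal W_j$ and two evaluators of each.
- Form a multigraph $\Gamma$ with one edge for each of these objects, joining the indices of its two reports. Let $m_a$ be the number of loops at vertex $a$, and let $f$ be the number of other edges.
- If $\Gamma\in\mathcal G(d^t-e_k)$ for some $t$, set
$$r(s_k)=\frac{m_1!\cdots m_K!}{2^f\,n!}.$$
Otherwise set $r(s_k)=0$.
- On each of her objects, compare $j$ with a fixed peer. Pay her $r(s_k)$ if both report $s_k$, and nothing if they disagree.

All rewards lie in $[0,1]$.

THEOREM 4.1. *Let $N\ge n+Q$. Then Mechanism 1 is truthful on all homogeneous models and strictly truthful on all nondegenerate ones. In particular, for $Q=1$, at most $K^2/2$ objects suffice.*

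PROOF. For a graph $\Gamma$, let $G^\Gamma$ be the product of $G_{ab}$ over its edges $ab$, with loops counted according to multiplicity. Under truthful reporting, a given graph in $\mathcal G(d^t-e_k)$ occurs with probability $2^fn!\,G^\Gamma/(m_1!\cdots m_K!)$. For fixed $k$, the sets $\mathcal G(d^t-e_k)$ are disjoint. Thus
$$R_k=\sum_{t=1}^K R_k^t,\qquad R_k^t=\sum_{\Gamma\in\mathcal G(d^t-e_k)}G^\Gamma. \tag{2}$$

Fix $k\ne l$. Let $A_t$ be the sum of $G^\Gamma$ over the graphs in $\mathcal G(d^t-e_k-2e_l)$ that do not contain the edge $kl$. Define $B_t$ in the same way from $\mathcal G(d^t-2e_k-e_l)$.

Take $\Gamma\in\mathcal G(d^t-e_k)$. If it contains $kl$, deleting that edge gives a graph counted by $B_t$. If it does not, then vertex $l$ has degree at least $K-1$ but at most $K-2$ edges to other vertices. So $l$ carries a loop, and deleting one loop gives a graph counted by $A_t$. Both operations are bijections, inverted by putting the edge back. Repeating the argument with $k$ and $l$ exchanged, we get
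$$R_k^t=G_{ll}A_t+G_{kl}B_t,\qquad R_l^t=G_{kk}B_t+G_{kl}A_t.$$
Consequently
$$G_{kk}R_k-G_{kl}R_l=\big(G_{kk}G_{ll}-G_{kl}^2\big)\sum_{t=1}^KA_t. \tag{3}$$
Both factors on the right are nonnegative, which proves (1).

For a nondegenerate model, the first factor is positive. The entries of $d^k-e_k-2e_l$ are even and nonnegative, so $A_k$ counts a graph consisting only of loops. Since the diagonal of $G$ is positive, $A_k>0$. Hence (1) is strict. □

For example, when $K=3$, three other objects suffice and
$$R_1=G_{22}G_{33}(G_{11}+G_{12}+G_{13})+G_{23}(G_{12}G_{13}+G_{13}G_{22}+G_{12}G_{33}).$$
The polynomials $R_2$ and $R_3$ are obtained by permuting indices.

### 4.1. Quadratically many objects are necessary

When two answers are almost equivalent, (1) determines the ratio of their rewards up to a second-order error. We show that when all $K$ answers are almost equivalent, these constraints together determine it up to an error of order $K$. Polynomials of low degree cannot approximate a square root that well.

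LEMMA 4.2 (see [Solomon and Terao 1998]). *Let $f_1,\dots,f_K\in\mathbb R[t_1,\dots,t_K]$ be homogeneous of degree $\delta<K$, with zero allowed. If $(t_k-t_l)^2$ divides $f_k-f_l$ for all $k\neq l$, then $f_1=\dots=f_K$.*

PROOF. Consider the Lagrange interpolant
$$\psi(y)=\sum_k f_k\prod_{l\ne k}\frac{y-t_l}{t_k-t_l},$$
which satisfies $\psi(t_k)=f_k$. Multiplying by $V=\prod_{k<l}(t_k-t_l)$ gives a polynomial. On the hyperplane $t_k=t_l$, its $k$-th and $l$-th terms cancel because $f_k=f_l$ there, and its other terms vanish. So it is divisible by $V$. Hence $\psi$ is a polynomial in $(y,t)$, homogeneous of degree $\delta$.

Write $\psi'=\partial\psi/\partial y$. The polynomial
$$\frac{\psi(t_k)-\psi(t_l)}{t_k-t_l}=\frac{f_k-f_l}{t_k-t_l}$$
equals $\psi'(t_k)$ on $t_k=t_l$, and it vanishes there by hypothesis. Thus $\psi'(t_k)$ is divisible by the $K-1$ forms $t_k-t_l$, $l\neq k$. Its degree is less than $K-1$, so it is zero.

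For distinct $t_1,\dots,t_K$, the polynomial $\psi'(y)$ now has $K$ roots and degree at most $K-2$. So $\psi$ does not depend on $y$, and the $f_k$ are equal. □

THEOREM 4.3. *Suppose that an output agreement mechanism is strictly truthful on all nondegenerate homogeneous models with two types. Then every agent $j$ who evaluates some object satisfies*
$$\sum_{i\notin\mathcal W_j}\big(|\mathcal M^i|-1\big)\ \ge\ \frac{K\lceil K/2\rceil-1}{2}.$$
*In particular, with two evaluators per object, $N\ge (K\lceil K/2\rceil+1)/2>K^2/4$.*

PROOF. Fix an object of agent $j$, and put $D=\sum_{i\notin\mathcal W_j}(2|\mathcal M^i|-2)$.

*Step 1: expected rewards are polynomials.* For $\lambda,x\in(0,\infty)^K$, define
$$u_k=(u_k(1),u_k(2))=(\lambda_k,\lambda_kx_k),\qquad \sigma_h=\sum_ku_k(h),\qquad Z=\sigma_1^2+\sigma_2^2,$$
and consider the model
$$p(s_k|h)=u_k(h)/\sigma_h,\qquad P_X(h)=\sigma_h^2/Z. \tag{4}$$
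It is nondegenerate when the $x_k$ are distinct, and $G_{kl}=\lambda_k\lambda_l(1+x_kx_l)/Z$.

The probability that $m\ge2$ evaluators of an object observe $s_{k_1},\dots,s_{k_m}$ is
$$\frac{\sigma_2^{m-2}\prod_a u_{k_a}(1)+\sigma_1^{m-2}\prod_a u_{k_a}(2)}{Z(\sigma_1\sigma_2)^{m-2}}.$$
The denominator does not depend on the observations. The numerator is homogeneous of degree $2m-2$ in the entries of $u$, with nonnegative coefficients. After multiplication by a common positive factor, the $R_k$ are therefore homogeneous polynomials of degree $D$ in $u$ with nonnegative coefficients. By strictness they are not all zero. Condition (1) becomes
$$(1+x_k^2)\,\lambda_kR_k\ \ge\ (1+x_kx_l)\,\lambda_lR_l. \tag{5}$$
By continuity, this holds for all positive $\lambda$ and $x$.

*Step 2: isolating one monomial in $\lambda$.* Expand $\lambda_kR_k=\sum_d\lambda^d a_{k,d}(x)$, where $d_1+\dots+d_K=D+1$. Let $d$ be the lexicographically largest exponent for which some $a_{k,d}$ is nonzero, and write $a_k=a_{k,d}$. In (5), substitute $\lambda_b=T^{(D+2)^{K-b}}$, divide by $\lambda^d$, and let $T\to\infty$. All other terms vanish in the limit, leaving
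$$(1+x_k^2)\,a_k(x)\ \ge\ (1+x_kx_l)\,a_l(x). \tag{6}$$
Some $a_l$ is nonzero and has nonnegative coefficients, so it is positive on $(0,\infty)^K$. By (6), every $a_k$ is positive there.

Each factor $x_k$ in a monomial in $u$ comes with a factor $\lambda_k$, and $\lambda_kR_k$ has one extra factor $\lambda_k$. Hence
$$\deg_{x_k}a_k\le d_k-1,\qquad \deg_{x_k}a_l\le d_k\quad(l\ne k). \tag{7}$$

*Step 3: contact of order $K$.* The functions
$$\eta_k=\log a_k+\tfrac12\log(1+x_k^2)$$
are analytic near $\mathbf 1=(1,\dots,1)$. Apply (6) in both directions and use the identity $(1+x_k^2)(1+x_l^2)=(1+x_kx_l)^2+(x_k-x_l)^2$. This gives
$$|\eta_k-\eta_l|\le\frac12\log\left(1+\frac{(x_k-x_l)^2}{(1+x_kx_l)^2}\right)\le\frac12(x_k-x_l)^2.$$
Put $t=x-\mathbf 1$. The function $\eta_k-\eta_l$ and its gradient vanish on $t_k=t_l$, so each homogeneous part of its Taylor series at $t=0$ is divisible by $(t_k-t_l)^2$. By Lemma 4.2, the Taylor series of $\eta_1,\dots,\eta_K$ agree in every degree below $K$. Thus
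$$\eta_k-\eta_l=O(\|t\|^K). \tag{8}$$

*Step 4: counting degrees.* Fix $k$ and any $l\ne k$. Set $x_k=y$ and all other coordinates to $1$. On this line,
$$\Phi(y)=e^{2\eta_k}-e^{2\eta_l}=(1+y^2)a_k^2-2a_l^2$$
is a polynomial in $y$. It is not zero, because $a_k$ is positive at $y=1$ and $1+y^2$ is not the square of a real rational function. By (7) its degree is at most $2d_k$, and by (8) it has a zero of order at least $K$ at $y=1$.

Therefore $d_k\ge\lceil K/2\rceil$ for every $k$. Summing over $k$ gives $D+1\ge K\lceil K/2\rceil$. □

Let $N^*(K)$ be the least number of objects that permits strictly truthful output agreement on all nondegenerate homogeneous models, with two evaluators per object and one object per agent. Theorems 4.1 and 4.3 give
$$\frac{K^2}{4}<N^*(K)\le\frac{K^2}{2},\qquad N^*(2)=2,\qquad N^*(3)=4.$$
Theorem 4.3 also shows that the total number of evaluations stays quadratic if objects receive more evaluators.

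### 4.2. Recovering the square root rule

Mechanism 1 rarely pays. With more objects, one can keep exact truthfulness and still obtain the rewards of [Kamble et al. 2015] in the limit.

PROPOSITION 4.4. *There is a sequence of output agreement mechanisms, one for each $N\ge n+Q$, all with the guarantees of Theorem 4.1, such that the following holds. For every homogeneous model with all $G_{kl}>0$, the rewards under truthful reporting satisfy $r(s_k)\to G_{kk}^{-1/2}$ in probability as $N\to\infty$.*

PROOF. Let $G$ be a symmetric nonnegative matrix with positive diagonal and with $c_{kl}=G_{kl}/\sqrt{G_{kk}G_{ll}}\le1$. Define
$$F(G)_{kl}=\frac{2G_{kl}G_{kk}G_{ll}}{G_{kk}G_{ll}+G_{kl}^2}.$$
This map fixes the diagonal and replaces each $c=c_{kl}$ by $2c/(1+c^2)\in[c,1]$. Values below $1$ stay below $1$, and the iterates of any positive value tend to $1$.

Evaluate the polynomials (2) at the iterate $F^\kappa(G)$ and clear a common denominator. We obtain homogeneous polynomials $P_k^\kappa(G)$ of a common degree $n_\kappa$, with nonnegative coefficients. They are positive when the diagonal is positive, since $R_k^k$ counts a graph consisting only of loops. Because (3) is a polynomial identity,
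$$G_{kk}P_k^\kappa\ \ge\ F^\kappa(G)_{kl}\,P_l^\kappa\ \ge\ G_{kl}P_l^\kappa. \tag{9}$$
The first inequality is strict for nondegenerate models. The inequality between the outer terms extends by continuity to models with a zero on the diagonal. If all entries of $G$ are positive, the first inequality applied to $(k,1)$ and $(1,k)$ shows that
$$L_k^\kappa(G):=\frac{P_k^\kappa(G)}{P_1^\kappa(G)\sqrt{G_{11}}}\ \longrightarrow\ G_{kk}^{-1/2}\qquad(\kappa\to\infty).$$

Take two disjoint sets of $\nu=\lfloor(N-Q)/2\rfloor$ objects outside $\mathcal W_j$, with two reports from each, and suppose $\nu\ge n_\kappa$. Split the first set into blocks of $n_\kappa$ objects, discarding any remainder. Each monomial in $G$ of degree $n_\kappa$ is the probability of a specified sequence of report pairs. So each block gives a bounded, nonnegative, unbiased estimate of $P_k^\kappa(G)$. Let $U_k$ be the average over blocks.

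From the second set, form the symmetrized empirical matrix of report pairs and add $1/\nu$ to each entry. Call the result $\widehat G$, and set
$$r(s_k)=\frac{U_k}{P_1^\kappa(\widehat G)\sqrt{\widehat G_{11}}}.$$
By independence, $E[r(s_k)]$ equals $P_k^\kappa(G)$ times a positive number that does not depend on $k$. Thus (9) gives the guarantees of Theorem 4.1.

For fixed $\kappa$, Chebyshev's inequality and uniform continuity show that $r(s_k)\to L_k^\kappa(G)$ in probability as $\nu\to\infty$, uniformly over models with all $G_{kl}\ge1/\kappa$. Choose strictly increasing integers $\nu_\kappa\ge n_\kappa$ so that, on these models and for $\nu\ge\nu_\kappa$, the error exceeds $1/\kappa$ with probability at most $1/\kappa$. For each $N$, use the largest $\kappa$ with $\nu_\kappa\le\nu$, or Mechanism 1 if there is none. Then $\kappa\to\infty$ with $N$, and the convergence follows. □

## 5. HETEROGENEOUS POPULATION

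As in [Kamble et al. 2015], we now let the filters be drawn independently of each other and of the types, from an unknown distribution $\mathcal Q$ on a set $\mathcal B$. The mean $\bar p$ is the *ensemble filter*. Their Proposition 5.2 shows that strict truthfulness is impossible for unrestricted filters, so some common structure is needed.

### 5.1. Regular filters on a rating scale

Suppose that $s_1,\dots,s_K$ form a scale whose order is known to the designer, such as letter grades. Write
$$w_k=\bar p(s_k|\cdot),\qquad z_k=w_k+w_{k+1}\quad(k<K).$$

*Definition* 5.1. The population is *regular* if every $z_k$ is positive and the types have an ordering $h_1,\dots,h_L$ with the following property. For every $p\in\mathcal B$ and every $k<K$, along this ordering,
$$\frac{p(s_k|\cdot)}{z_k}\ \text{ is nonincreasing},\qquad \frac{p(s_{k+1}|\cdot)}{z_k}\ \text{ is nondecreasing},$$
and neither ratio is constant.

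In peer grading, this says that any grader's B is better news about an answer than a random grader's "B or C", and worse news than a random grader's "A or B". Graders may differ in accuracy and in how often they use each grade. The designer need not know $\mathcal B$ or the ordering of the types.

For $K=2$ we have $z_1\equiv1$, so the definition includes all the strictly regular populations of [Kamble et al. 2015]. For general $K$, its inequalities are linear in $z_k$ after cross-multiplication. Hence, if they hold with every member of $\mathcal B$ in place of $\bar p$, then every distribution on $\mathcal B$ is regular.

As an example, take two types with ensemble rows $(0.5,0.3,0.2)$ and $(0.2,0.3,0.5)$. A positive filter satisfies the condition exactly when its likelihood ratios $\rho_k=p(s_k|h_1)/p(s_k|h_2)$ obey
$$\rho_1>\tfrac85>\rho_2>\tfrac58>\rho_3.$$
Under inverse-frequency rewards $1/\langle w_k,1\rangle$, by contrast, any agent with $\rho_2\ne1$ gains by misreporting $s_2$.

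**Mechanism 2 (Heterogeneous population with regular filters):**

- For agent $j$ and object $i\in\mathcal W_j$, fix a peer $j'$.
- For $a=1,\dots,K-1$ in turn, choose an object not evaluated by $j$, by $j'$, or by any agent chosen earlier. Choose two of its evaluators and denote their reports by $y_a$ and $y'_a$.
- Set $r(s_k)=1$ if $(y_1,\dots,y_{K-1})$ is the list $(s_1,\dots,s_K)$ with $s_k$ removed, and $y'_a\in\{s_a,s_{a+1}\}$ for every $a$. Otherwise set $r(s_k)=0$.
- Pay $r(s_k)$ to $j$ if she and $j'$ both report $s_k$ on object $i$, and nothing if they disagree.

THEOREM 5.2. *Let $N\ge(K-1)(2Q-1)+1$. Then Mechanism 2 is strictly truthful on all regular populations. In particular, $K$ objects suffice when $Q=1$.*

PROOF. Two agents who share an object evaluate at most $2Q-1$ objects between them. Before any choice, at most $K-1$ such pairs have been used, counting $(j,j')$. So the choices can be made.

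The chosen objects and agents are distinct. Hence the pairs $(y_a,y_a')$ are independent of one another, of agent $j$'s information, and of her peer's report. Each pair equals $(s_k,s_l)$ with probability $\langle w_k,w_l\rangle$. Therefore
$$R_k=\prod_{a<k}\langle z_a,w_a\rangle\prod_{a=k}^{K-1}\langle z_a,w_{a+1}\rangle. \tag{10}$$

Averaging over $\mathcal Q$ shows that $\bar p$ satisfies the same monotonicity conditions as the members of $\mathcal B$. Its ratios are nonconstant because the inequalities between $h_1$ and $h_L$ are strict for every filter. In particular each $w_k$ is nonzero, so each $R_k$ is positive.

For $k\le K-2$, the ratio $w_{k+1}/z_k$ is nondecreasing and $w_{k+1}/z_{k+1}$ is nonincreasing. The nonempty support of $w_{k+1}$ is thus closed in both directions of the ordering, so $w_{k+1}$ is positive. Dividing the two ratios shows that $z_k/z_{k+1}$ is nonincreasing.

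Suppose that $j$ observes $s_m$, and put $v=p_j(s_m|\cdot)$. For $k\ge m$, the ratio $v/z_k=(v/z_m)(z_m/z_k)$ is nonincreasing and nonconstant. For $k<m$, the ratio $v/z_k=(v/z_{m-1})(z_{m-1}/z_k)$ is nondecreasing and nonconstant.

Her expected payment on this object for reporting $s_k$ is $\phi_k=R_k\langle v,w_k\rangle/\langle v,1\rangle$. By (10), the difference $\phi_k-\phi_{k+1}$ has the sign of
$$\langle v,w_k\rangle\langle z_k,w_{k+1}\rangle-\langle v,w_{k+1}\rangle\langle z_k,w_k\rangle=\langle v,w_k\rangle\langle z_k,z_k\rangle-\langle v,z_k\rangle\langle z_k,w_k\rangle.$$
With $\mu=P_Xz_k^2$, $\alpha=v/z_k$ and $\beta=w_k/z_k$, the right side equals
$$\sum_{a<b}\mu(h_a)\mu(h_b)\big(\alpha(h_a)-\alpha(h_b)\big)\big(\beta(h_a)-\beta(h_b)\big).$$
The function $\beta$ is nonincreasing and nonconstant. All terms are therefore nonnegative when $k\ge m$ and nonpositive when $k<m$. In both cases the term $(a,b)=(1,L)$ is nonzero. Hence
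$$\phi_1<\dots<\phi_m>\dots>\phi_K.$$
Each of her reports affects only her payment for that object, so truthful reporting is her unique best response. □

### 5.2. Optimality

We next show that the condition cannot be relaxed and the number of objects cannot be reduced, already for two types.

Let $\bar p$ be a positive ensemble filter on two types, with $w_k(h_1)/w_k(h_2)$ strictly decreasing in $k$. Put $\theta_k=z_k(h_1)/z_k(h_2)$ for $1\le k<K$, and set $\theta_0=\infty$ and $\theta_K=0$. These thresholds are strictly decreasing. For the ordering $h_1,h_2$, a positive filter satisfies Definition 5.1 exactly when $\rho_k\in(\theta_k,\theta_{k-1})$ for all $k$. In particular, $\bar p$ does.

PROPOSITION 5.3. *Let $Q=1$, and consider any mechanism that is strictly truthful on all regular populations with two types.*

*(a) In a population with ensemble filter $\bar p$ as above, an agent with a positive filter and $\rho_k\notin[\theta_k,\theta_{k-1}]$ strictly gains by misreporting $s_k$ when the others are truthful.*

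*(b) If it is an output agreement mechanism and each object has two evaluators, then $N\ge K$.*

PROOF. Take any numbers $\rho_k\in(\theta_k,\theta_{k-1})$. Since the ensemble likelihood ratios decrease and each row sums to one, $\theta_1\ge1\ge\theta_{K-1}$. Thus $\rho_1>1>\rho_K$, and there is a positive probability vector $b$ with $\sum_kb_k\rho_k=1$. Define
$$p(s_k|h_1)=b_k\rho_k,\qquad p(s_k|h_2)=b_k.$$
For small $\varepsilon>0$, put mass $\varepsilon$ on $p$ and mass $1-\varepsilon$ on $(\bar p-\varepsilon p)/(1-\varepsilon)$. This population is regular and has ensemble filter $\bar p$. So every ratio in $(\theta_k,\theta_{k-1})$ belongs to the evaluation $s_k$ of some agent in a regular population with this ensemble.

Fix $P_X$, $\bar p$ and an agent. Since $Q=1$, the other reports are independent with law $\bar p$, given the types. If her evaluation has likelihood ratio $\rho$, her posterior is proportional to $(\rho P_X(h_1),P_X(h_2))$. Up to a common positive factor, her expected payment from each report is therefore an affine function of $\rho$, whose coefficients depend on the model only through $P_X$ and $\bar p$.

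The set of $\rho>0$ at which $s_k$ is optimal is thus a relatively closed interval. By strict truthfulness, it contains $(\theta_k,\theta_{k-1})$ and is disjoint from $(\theta_l,\theta_{l-1})$ for every $l\ne k$. It is therefore the closure of $(\theta_k,\theta_{k-1})$ in $(0,\infty)$. This proves (a).

For (b), both $s_k$ and $s_{k+1}$ are optimal at $\rho=\theta_k$, so
$$R_k\langle z_k,w_k\rangle=R_{k+1}\langle z_k,w_{k+1}\rangle. \tag{11}$$
Parametrize $\bar p$ and $P_X$ by (4), with $x_1<\dots<x_K$. As in Step 1 of Theorem 4.3, the $R_k$ are, up to a common factor, homogeneous polynomials of degree $2(N-1)$ in $u$. Equation (11) holds on an open set of $u$, and so gives the polynomial identity
$$R_1\prod_{k<K}\big((u_k+u_{k+1})\cdot u_k\big)=R_K\prod_{k<K}\big((u_k+u_{k+1})\cdot u_{k+1}\big),$$
where the dot is the Euclidean product on $\mathbb R^2$.

The $2(K-1)$ quadratic factors have rank four, so they are irreducible, and no two are proportional. Hence the product on the right divides $R_1$. If $R_1$ were zero, (11) would make every $R_k$ zero, contradicting strictness. Therefore $2(N-1)\ge2(K-1)$. □

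## 6. DISCUSSION

Output agreement can be exactly and strictly truthful with a number of tasks that depends only on the number of answers. With two agents per task and one task per agent, that number is of order $K^2$ for arbitrary nondegenerate homogeneous populations. It is exactly $K$ for regular heterogeneous populations on a rating scale.

Our guarantees concern the truthful equilibrium. We do not claim that it is unique, or that it pays best at finite $N$. At the minimum number of tasks, rewards are rare and incentives can be small, and Proposition 4.4 gives no rate at which this improves. It also remains open to close the factor of two between the bounds on $N^*(K)$, and to treat heterogeneous agents whose answers have no natural order.
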